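# A Short Derivation of the Global Solution of Fully-observed Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) matrix factorization requires the minimization of a non-convex free energy. For a fully-observed matrix, Nakajima, Sugiyama, Babacan, and Tomioka (2013) proved that the global minimizer shrinks the observed singular values, replacing each by zero or by the second largest real root of a quartic. The existing proofs classify stationary points. In this paper, we give a direct proof. After the mean of one factor is normalized by its second moment, a classical trace inequality bounds the free energy from below by a sum of two-variable functions. Each of these is strictly convex in suitable coordinates, and the bound is attained. The equality case identifies all global minimizers, so that the diagonality of the posterior covariances becomes a consequence of the solution. The same decomposition also gives the empirical VB solution.

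**Keywords:** variational Bayes, matrix factorization, empirical Bayes, trace inequality, hidden convexity

## 1. Introduction

*Matrix factorization* (MF) approximates an observed matrix by a product of two thin matrices. The *variational Bayesian* (VB) treatment of MF (Bishop, 1999; Lim and Teh, 2007), abbreviated VBMF, selects the rank automatically, but its objective is non-convex.

When no entry is missing, the problem can nevertheless be solved exactly. Nakajima and Sugiyama (2011) showed that, if the posterior covariances are constrained to be diagonal, the estimator is a reweighted *singular value decomposition* (SVD). Nakajima et al. (2013), referred to below as NSBT, removed this constraint and determined the weights through a quartic equation. This is their main result (NSBT, Theorem 3). An explicit formula for the weights was given by Nakajima et al. (2012), and streamlined derivations appear in Nakajima et al. (2015) and Nakajima et al. (2019, Chapter 6). The solution has served as a building block for non-conjugate models (Seeger and Bouchard, 2012) and as a baseline for longitudinal ones (Li and Lock, 2026).

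These derivations follow a common route. They show that minimizers are stationary points, diagonalize the covariances by a perturbation argument, separate the singular components, and then solve and compare the stationarity conditions of each component. In this paper, we replace that route with two steps:

1. **Decomposition by a lower bound.** We describe the posterior of one factor by its second moment and its normalized mean. In these variables, Fan's trace inequality separates the components at every point of the domain, stationary or not.

2. **Convexity of each component.** After a substitution, each component is a strictly convex function on a triangle. The component is pruned exactly when the minimum lies on an edge.

We keep the full generality of NSBT: rectangular matrices, any model rank, full posterior covariances, and arbitrary positive diagonal priors. Repeated and zero singular values are allowed. No result from the VBMF literature is used, and Theorems 1, 4, and 5 of NSBT are recovered along with Theorem 3.

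Section 2 fixes the problem, and Section 3 presents the argument and the results. Section 4 relates them to earlier work, and Section 5 concludes. The proofs are completed in the appendices.

## 2. Formulation

We recall the model (Section 2.1), the VB problem (Section 2.2), and its empirical version (Section 2.3).

### 2.1 Probabilistic Matrix Factorization

We observe $V=BA^\top+\mathcal E\in\mathbb R^{L\times M}$, where $A\in\mathbb R^{M\times H}$, $B\in\mathbb R^{L\times H}$, and $H\le L\le M$. The condition $L\le M$ can always be arranged by transposition. The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$ variables. The rows of $A$ and $B$ have independent centered Gaussian priors with positive-definite covariances

$$C_A=\operatorname{diag}(c_{a_1}^2,\dots,c_{a_H}^2),\qquad C_B=\operatorname{diag}(c_{b_1}^2,\dots,c_{b_H}^2),$$

indexed so that $c_{a_h}c_{b_h}$ is non-increasing. By an SVD of $V$ we mean a representation

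$$V=\sum_{h=1}^L\gamma_h\,\omega_{b_h}\omega_{a_h}^\top,\qquad \gamma_1\ge\dots\ge\gamma_L\ge0,$$

with orthonormal families $\{\omega_{a_h}\}$ and $\{\omega_{b_h}\}$. We write $|\cdot|$ for the determinant and $\|\cdot\|$ for the Frobenius norm.

### 2.2 Variational Bayesian Approximation

VB minimizes the free energy $F=\mathbb E_r[\log r(A,B)-\log p(V,A,B)]$ over product distributions $r=r_Ar_B$. Apart from the entropy, $F$ involves only the means $\hat A,\hat B$ and the second moments $P=\mathbb E_r[A^\top A]$ and $Q=\mathbb E_r[B^\top B]$. For given moments, the entropy of each factor is maximized by independent Gaussian rows with a common covariance. We may therefore write

$$P=\hat A^\top\hat A+M\Sigma_A,\qquad Q=\hat B^\top\hat B+L\Sigma_B,$$

and $2F=LM\log(2\pi\sigma^2)+\|V\|^2/\sigma^2+G$, where

$$
\begin{aligned}
G={}&M\log\frac{|C_A|}{|\Sigma_A|}+L\log\frac{|C_B|}{|\Sigma_B|}-(L+M)H\\
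&+\operatorname{tr}(C_A^{-1}P+C_B^{-1}Q)+\sigma^{-2}\operatorname{tr}(PQ-2\hat A^\top V^\top\hat B).
\end{aligned}\tag{1}
$$

The VB problem, as posed in Section 3.2 of NSBT, is to minimize $G$ over all $\hat A,\hat B$ and all positive-definite $\Sigma_A,\Sigma_B$. The *VB estimator* is $\hat B\hat A^\top$ at a global minimizer.

### 2.3 Empirical VB Approximation

Empirical VB minimizes $G$ over the diagonal matrices $C_A$ and $C_B$ as well, with $\sigma^2$ fixed. A prior variance may tend to zero, so we describe the solution through minimizing sequences.

## 3. Theoretical Analysis

We first bound the free energy by a sum of components (Section 3.1) and minimize each component (Section 3.2). We then state the VB solution (Section 3.3) and the empirical VB solution (Section 3.4).

### 3.1 Decomposition of the Free Energy

Replace $(V,\hat A,\hat B,\Sigma_A,\Sigma_B)$ by

$$\Big(V/\sigma,\ \ \hat AC_A^{-1/2},\ \ \hat BC_A^{1/2}/\sigma,\ \ C_A^{-1/2}\Sigma_AC_A^{-1/2},\ \ C_A^{1/2}\Sigma_BC_A^{1/2}/\sigma^2\Big).$$

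In the new variables, $G$ has the form (1) with noise variance $1$ and prior covariances $I$ and

$$C=\operatorname{diag}(c_1^2,\dots,c_H^2),\qquad c_h=c_{a_h}c_{b_h}/\sigma .$$

The estimator is divided by $\sigma$, and diagonality of the covariances is unaffected. *We use these normalized units except where $\sigma$ appears explicitly.*

The key variables are

$$Z=\hat BQ^{-1/2},\qquad D=Q(I+Q)^{-1}.$$

Since $L\Sigma_B=Q^{1/2}(I-Z^\top Z)Q^{1/2}$, the pairs $(\hat B,\Sigma_B)$ correspond one-to-one to the pairs $(Q,Z)$ with $Q\succ0$ and $Z^\top Z\prec I$. In particular, no constraint couples $Q$ and $Z$.

For a product $S$ of two positive-definite $n\times n$ matrices, put $\ell(S)=\operatorname{tr}S-\log|S|-n$. Such an $S$ is diagonalizable with positive eigenvalues, so $\ell(S)\ge0$, with equality only at $S=I$. Completing the square gives the following identity (see Appendix C.1):

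**Lemma 1** *Let $A_*=V^\top\hat B(I+Q)^{-1}$. Then*

$$G=\|(\hat A-A_*)(I+Q)^{1/2}\|^2+M\ell\big(\Sigma_A(I+Q)\big)+L\ell\big(C^{-1}Q/L\big)+\Phi(D,Z),\tag{2}$$

*where*

$$\Phi(D,Z)=-M\log|I-D|-L\log|I-Z^\top Z|-\operatorname{tr}(DZ^\top VV^\top Z).$$

The first two terms in Equation (2) are non-negative, and vanish exactly when

$$\hat A=A_*,\qquad \Sigma_A=(I+Q)^{-1}.\tag{3}$$

Let $q_h$ and $d_h=q_h/(1+q_h)$ be the eigenvalues of $Q$ and $D$, and let $z_h$ be the singular values of $Z$, all in non-increasing order. These numbers determine the rest of Equation (2), except for two traces. We bound both by the following classical result.

**Proposition 2** *(Fan, 1949; Theobald, 1975; see Borwein and Lewis, 2006, Theorem 1.2.1) Let $S,T$ be real symmetric matrices of the same size, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then*

$$\operatorname{tr}(ST)\le\sum_i\lambda_i(S)\lambda_i(T).$$

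*Equality holds if and only if $S$ and $T$ have a common ordered eigenbasis, that is, an orthonormal basis with $Su_i=\lambda_i(S)u_i$ and $Tu_i=\lambda_i(T)u_i$ for all $i$.*

Applied to $-C^{-1}$ and $Q$, it gives

$$\operatorname{tr}(C^{-1}Q)\ge\sum_{h=1}^H q_h/c_h^2.\tag{4}$$

Combined with summation by parts, it also bounds the other trace (see Appendix C.2):

**Lemma 3** *Let $D$ be any positive-semidefinite matrix with eigenvalues $d_1\ge\dots\ge d_H$, and let $Z\in\mathbb R^{L\times H}$ have singular values $z_1\ge\dots\ge z_H$. Then*

$$\operatorname{tr}(DZ^\top VV^\top Z)\le\sum_{h=1}^H\gamma_h^2z_h^2d_h.\tag{5}$$

*Suppose that equality holds, and that $z_h=0$ whenever $\gamma_hd_h=0$. Then there are an SVD of $V$ and an orthonormal basis $\{\theta_h\}$ of $\mathbb R^H$ such that $D\theta_h=d_h\theta_h$ and $Z\theta_h=z_h\omega_{b_h}$.*

Substituting Inequalities (4) and (5) into Equation (2), we obtain, on the whole domain,

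$$G\ge\sum_{h=1}^Hg_h(q_h,z_h),\tag{6}$$

where, for $q>0$ and $0\le z<1$,

$$g_h(q,z)=L\ell\Big(\frac{q}{Lc_h^2}\Big)+M\log(1+q)-L\log(1-z^2)-\frac{\gamma_h^2z^2q}{1+q}.$$

### 3.2 Convexity of Each Component

The substitution

$$x=\frac1{1+q},\qquad y=\frac{q(1-z^2)}{1+q}\tag{7}$$

maps the domain of $g_h$ bijectively onto the triangle $\{x>0,\ y>0,\ x+y\le1\}$. It gives

$$q=\frac1x-1,\qquad q(1-z^2)=\frac yx,\qquad \frac{z^2q}{1+q}=1-x-y.$$

Hence, up to an additive constant, $g_h$ equals $\varphi_{\gamma_h}$, where

$$\varphi_t(x,y)=\frac1{c_h^2x}-(M-L)\log x-L\log y-t^2(1-x-y).\tag{8}$$

This is the sum of a strictly convex function of $x$ and a strictly convex function of $y$. Its minimization over the triangle is elementary (see Appendix C.3):

**Lemma 4** *Let $\tilde\gamma_h$ be the largest solution $t$ of*

$$(t^2-L)(t^2-M)=t^2/c_h^2,\tag{9}$$

*and put $t_h=\max(\gamma_h,\tilde\gamma_h)$. In the coordinates (7), the unique minimizer of $g_h$ is*

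$$x_h=\frac{M-L+\sqrt{(M-L)^2+4t_h^2/c_h^2}}{2t_h^2},\qquad y_h=\frac L{t_h^2}.\tag{10}$$

*The slack $w_h=1-x_h-y_h$ is positive if $\gamma_h>\tilde\gamma_h$, and zero otherwise. Moreover, $x_h=x_k$ implies $c_h=c_k$.*

### 3.3 Global Analytic Solution for VBMF

The bound (6) is attained by aligning $Q$ with $C$ and $Z$ with $V$, and the estimator then has the weights $\gamma_hw_h$. This yields Theorem 3 of NSBT, together with the explicit formula of Nakajima et al. (2012). We state it in the original units (see Appendix A for the proof):

**Theorem 5** *Let*

$$\tilde\gamma_h=\sqrt{\rho_h+\sqrt{\rho_h^2-LM\sigma^4}},\qquad \rho_h=\frac{(L+M)\sigma^2}2+\frac{\sigma^4}{2c_{a_h}^2c_{b_h}^2}.$$

*The free energy attains its minimum. The VB estimators are exactly the matrices*

$$\hat U^{\rm VB}=\sum_{h=1}^H\hat\gamma_h\,\omega_{b_h}\omega_{a_h}^\top$$

*formed from the SVDs of $V$, where $\hat\gamma_h=0$ if $\gamma_h\le\tilde\gamma_h$, and otherwise*

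$$\hat\gamma_h=\gamma_h-\frac{\sigma^2}{2\gamma_h}\left(L+M+\sqrt{(M-L)^2+\frac{4\gamma_h^2}{c_{a_h}^2c_{b_h}^2}}\right).\tag{11}$$

*In the latter case, $\hat\gamma_h$ is the second largest real root of*

$$f(u)=u^4+\xi_3u^3+\xi_2u^2+\xi_1u+\xi_0,$$

*where, with $\eta_h^2=(\gamma_h^2-L\sigma^2)(\gamma_h^2-M\sigma^2)/\gamma_h^2$,*

$$
\begin{aligned}
\xi_3&=\frac{(M-L)^2\gamma_h}{LM},&\xi_2&=-\Big(\xi_3\gamma_h+\frac{(L^2+M^2)\eta_h^2}{LM}+\frac{2\sigma^4}{c_{a_h}^2c_{b_h}^2}\Big),\\
\xi_1&=\xi_3\sqrt{\xi_0},&\xi_0&=\Big(\eta_h^2-\frac{\sigma^4}{c_{a_h}^2c_{b_h}^2}\Big)^2.
\end{aligned}
$$

The same proof describes every optimal posterior.

**Theorem 6** *In normalized units, the global minimizers are exactly the points*

$$
\begin{aligned}
\hat A&=\sum_{h=1}^H\gamma_h\sqrt{x_hw_h}\;\omega_{a_h}\theta_h^\top,&\Sigma_A&=\sum_{h=1}^Hx_h\,\theta_h\theta_h^\top,\\
\hat B&=\sum_{h=1}^H\sqrt{w_h/x_h}\;\omega_{b_h}\theta_h^\top,&\Sigma_B&=\sum_{h=1}^H\frac1{t_h^2x_h}\,\theta_h\theta_h^\top,
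\end{aligned}\tag{12}
$$

*formed from any SVD of $V$ and any orthonormal basis with $C\theta_h=c_h^2\theta_h$.*

If the $c_h$ are distinct, the $\theta_h$ are coordinate vectors up to sign, so every minimizer has diagonal covariances. Otherwise, replacing the $\theta_h$ by coordinate vectors makes the covariances diagonal without changing the free energy or the estimator. This is Theorem 1 of NSBT. Appendix D converts Equation (12) into the expressions in their Theorem 4.

### 3.4 Global Analytic Solution for Empirical VBMF

The prior enters Equation (2) only through the non-negative term $L\ell(C^{-1}Q/L)$, which vanishes at $C=Q/L$. Empirical VB therefore reduces to minimizing $\Phi$. This leads to Theorem 5 of NSBT (see Appendix B for the proof):

**Theorem 7** *For $\gamma_h>(\sqrt L+\sqrt M)\sigma$, let $\tau_h$ be the larger root of*

$$(\tau+L)(\tau+M)=\gamma_h^2\tau/\sigma^2,\tag{13}$$

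*and let*

$$\Delta(\tau)=M\log(1+\tau/M)+L\log(1+\tau/L)-\tau .$$

*Then $\sigma^2\tau_h/\gamma_h$ is the VB weight for the prior $c_{a_h}^2c_{b_h}^2=\sigma^2\tau_h/(LM)$. Define*

$$\hat\gamma_h^{\rm EVB}=\begin{cases}\sigma^2\tau_h/\gamma_h&\text{if }\gamma_h>(\sqrt L+\sqrt M)\sigma\text{ and }\Delta(\tau_h)\le0,\\0&\text{otherwise.}\end{cases}$$

*For every SVD of $V$, the empirical VB problem has a minimizing sequence whose estimator is constantly $\sum_{h=1}^H\hat\gamma_h^{\rm EVB}\omega_{b_h}\omega_{a_h}^\top$. Conversely, along any minimizing sequence, every limit point of the estimator has this form, except that a component with $\Delta(\tau_h)=0$ may have weight zero.*

Here $\sigma^2\tau_h/(LM)$ and $\Delta(\tau_h)$ are the quantities in Equations (25) and (26) of NSBT.

## 4. Discussion

We compare the argument with earlier ones (Section 4.1) and examine two special cases (Section 4.2).

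### 4.1 Relation to Earlier Proofs

The stages of the proof in NSBT correspond to ours as follows.

| Task | NSBT | This paper |
|---|---|---|
| Showing that minimizers are stationary | Argument adapted from Nakajima and Sugiyama (2011) | Not needed |
| Diagonalizing the covariances | Perturbation lemma and three cases | Consequence of the solution |
| Separating and solving the components | Five lemmas imported from Nakajima and Sugiyama (2011) | Bound (6) and the convex function (8) |
| Selecting the root of the quartic | Two lemmas on ranges, signs, and inflection points | One factorization |

The simplest earlier proofs known to us are those of Nakajima et al. (2015, 2019). We describe them from memory, and none of our proofs depends on the description. They avoid the quartic, but still diagonalize the covariances first. They then derive the null and positive stationary points of a four-variable problem and decide between them. In our argument, Inequality (6) removes the first stage, and convexity removes the second.

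Several of our ingredients are known. Optimizing one variational factor exactly is the idea behind collapsed bounds (see Hensman et al., 2012). Wang and Ziyin (2022) eliminate one factor and pass to singular values for linear variational autoencoders, whose decoder has no posterior covariance. Inequality (4) is the inequality of Ruhe (1970) that underlies the rotation argument in NSBT. Inequality (5) is a standard consequence of the product inequalities of Horn (1950), and we prove it because we need its equality case. Up to scaling, the parameter $\tau$ is that of Nakajima et al. (2015). What we believe to be new is the use of the variables $(Q,Z)$ to obtain the global bound (6), and the convex form (8).

### 4.2 Special Cases

When $L=M$ and $\gamma_h>0$, Theorem 5 gives

$$\hat\gamma_h=\max\Big\{0,\ \gamma_h-\frac{M\sigma^2}{\gamma_h}-\frac{\sigma^2}{c_{a_h}c_{b_h}}\Big\}.$$

For general $L\le M$, the flat-prior limit $c_{a_h}c_{b_h}\to\infty$ gives the positive-part James–Stein weight $\max\{0,\gamma_h-M\sigma^2/\gamma_h\}$. These agree with Corollaries 2 and 1 of NSBT.

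## 5. Conclusion

The free energy of fully-observed VBMF has an attainable lower bound that splits into strictly convex problems in two variables. The global estimator, its pruning threshold, and the set of all optimal posteriors follow from this fact. Beyond elementary linear algebra and calculus, the proof requires only Fan's trace inequality.

## Appendix A. Proof of Theorem 5 and Theorem 6

### A.1 The Minimizers

Let $(q_h^*,z_h^*)$ be the minimizer of $g_h$ given by Lemma 4. By Inequality (6), we have $G\ge G^*:=\sum_hg_h(q_h^*,z_h^*)$.

Take any SVD of $V$ and any orthonormal basis with $C\theta_h=c_h^2\theta_h$. Set

$$Q=\sum_hq_h^*\,\theta_h\theta_h^\top,\qquad Z=\sum_hz_h^*\,\omega_{b_h}\theta_h^\top,\tag{14}$$

and define $\hat A,\Sigma_A$ by Equation (3). The matrices $C$, $Q$, $D$, $Z^\top Z$, and $Z^\top VV^\top Z$ are all diagonal in the basis $\{\theta_h\}$, so Equation (2) gives $G=G^*$. Hence this point is a global minimizer.

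Conversely, suppose that $G=G^*$. Then Equation (3) holds, Inequalities (4) and (5) are equalities, and $(q_h,z_h)=(q_h^*,z_h^*)$ for every $h$. We have $d_h>0$, and $z_h>0$ only if $\gamma_h>\tilde\gamma_h>0$. Thus Lemma 3 gives Equation (14) for some SVD and some orthonormal basis $\{\theta_h\}$.

It remains to check that $C\theta_h=c_h^2\theta_h$. Equality in (4) provides a common ordered eigenbasis $\{e_k\}$ of $Q$ and $C$. The vector $\theta_h$ is a combination of those $e_k$ with $q_k=q_h$. For these indices, Lemma 4 gives $c_k=c_h$, as required.

By Equation (7),

$$\frac1{1+q_h^*}=x_h,\qquad q_h^*z_h^{*2}=\frac{w_h}{x_h},\qquad q_h^*(1-z_h^{*2})=\frac{L}{t_h^2x_h}.$$

Substituting Equation (14) into $\hat B=ZQ^{1/2}$, $L\Sigma_B=Q-\hat B^\top\hat B$, and Equation (3) now gives Equation (12). This proves Theorem 6.

In particular, $\hat B\hat A^\top=\sum_h\gamma_hw_h\,\omega_{b_h}\omega_{a_h}^\top$. In the original units, Equations (9) and (10) give the threshold and the weights stated in Theorem 5.

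### A.2 The Quartic

Normalization divides $\xi_j$ by $\sigma^{4-j}$, and hence divides the roots of $f$ by $\sigma$. We may thus keep normalized units. Drop the index $h$, assume $\gamma>\tilde\gamma$, and put

$$u_\pm=\gamma-\frac{L+M}{2\gamma}\pm\frac{\sqrt{(M-L)^2+4\gamma^2/c^2}}{2\gamma}.$$

Then $u_+>u_-=\hat\gamma=\gamma w>0$. Since $\eta^2=\gamma^2-L-M+LM/\gamma^2$, the sum and the product of $u_\pm$ are

$$s=2\gamma-\frac{L+M}{\gamma}>0,\qquad \kappa=\eta^2-c^{-2}>0 .$$

In particular, $\kappa=\sqrt{\xi_0}$. We claim that

$$f(u)=(u^2-su+\kappa)\big(u^2+(s+\xi_3)u+\kappa\big).$$

All coefficients agree at once, except that of $u^2$, which on the right is $2\kappa-s^2-\xi_3s$. It equals $\xi_2$ because

$$s^2=4\eta^2+\frac{(M-L)^2}{\gamma^2},\qquad \xi_3s=\xi_3\gamma+\frac{(M-L)^2\eta^2}{LM}-\frac{(M-L)^2}{\gamma^2}.$$

The second factor has positive coefficients, so it has no non-negative root. The two largest real roots of $f$ are therefore $u_+$ and $\hat\gamma$. This completes the proof of Theorem 5. ∎

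## Appendix B. Proof of Theorem 7

Lemmas 1 and 3 use no ordering of the $c_h$. For every prior, they give

$$G\ge\Phi(D,Z)\ge\sum_h\psi_h(d_h,z_h^2),\tag{15}$$

where

$$\psi_h(d,\zeta)=-M\log(1-d)-L\log(1-\zeta)-\gamma_h^2d\zeta .$$

The function $\psi_h$ attains its minimum on $[0,1)^2$, since it diverges as either argument tends to $1$. On the axes it is positive, except at the origin, where it is zero. An interior minimizer must satisfy

$$\frac{Md}{1-d}=\frac{L\zeta}{1-\zeta}=\gamma_h^2d\zeta=:\tau>0 .$$

Equivalently, $d=\tau/(\tau+M)$, $\zeta=\tau/(\tau+L)$, and $\tau$ is a positive root of Equation (13). The value at such a point is $\Delta(\tau)$. At a minimizer, the inequality $\log(1+u)>u/(1+u)$ for $u>0$ gives

$$0\ge\Delta(\tau)>\frac{\tau(LM-\tau^2)}{(\tau+L)(\tau+M)}.$$

Thus $\tau>\sqrt{LM}$. The roots of Equation (13) have product $LM$, so $\tau$ is the larger one, and

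$$\gamma_h^2=L+M+\tau+LM/\tau>(\sqrt L+\sqrt M)^2.$$

The minimum is therefore found by comparing the value $0$ at the origin with $\Delta(\tau_h)$, when the latter is defined. The weight $\gamma_hd\zeta$ at these two points is $0$ and $\tau_h/\gamma_h$, respectively.

To approach the bound (15), choose the minimizers $(d_h,z_h^2)$ corresponding to $\hat\gamma_h^{\rm EVB}$, and replace each zero $d_h$ by a small $\varepsilon>0$. Let $D=\operatorname{diag}(d_h)$, and let $Z$ have columns $z_h\omega_{b_h}$. Put $Q=D(I-D)^{-1}$ and $C=Q/L$, and impose Equation (3). Then $G\to\sum_h\min\psi_h$ as $\varepsilon\to0$. The estimator $ZDZ^\top V$ is the stated one for every $\varepsilon$.

Conversely, along any minimizing sequence, the first term of Equation (2) tends to zero. Since $\hat B^\top\hat B\preceq I+Q$, it follows that

$$\hat B\hat A^\top-ZDZ^\top V=\hat B(\hat A-A_*)^\top\to0 .$$

The pairs $(D,Z)$ are bounded, and Inequality (15) keeps $d_h$ and $z_h$ away from $1$. At any of their limit points, each $(d_h,z_h^2)$ minimizes $\psi_h$, and Inequality (5) is an equality. At these minimizers, $z_h>0$ implies $\gamma_hd_h>0$. Lemma 3 thus gives $ZDZ^\top V=\sum_h\gamma_hd_hz_h^2\,\omega_{b_h}\omega_{a_h}^\top$ for some SVD, as claimed.

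Finally, let $c_h^2=\tau_h/(LM)$, $x=M/(\tau_h+M)$, and $y=L/\gamma_h^2$. Equation (13) gives

$$\gamma_h^2x^2-(M-L)x=c_h^{-2},\qquad 1-x-y=\tau_h/\gamma_h^2>0.$$

Hence $(x,y)$ lies in the triangle, and the gradient of the convex function $\varphi_{\gamma_h}$ vanishes there. The VB weight for this prior is therefore $\tau_h/\gamma_h$. ∎

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma 1

We have

$$\hat B(I+Q)^{-1}\hat B^\top=ZDZ^\top,\qquad I-D=(I+Q)^{-1},\qquad |\Sigma_B|=|Q/L|\,|I-Z^\top Z|.$$

These give, respectively,

$$
\begin{aligned}
\operatorname{tr}\big(\hat A^\top\hat A(I+Q)-2\hat A^\top V^\top\hat B\big)&=\|(\hat A-A_*)(I+Q)^{1/2}\|^2-\operatorname{tr}(DZ^\top VV^\top Z),\\
M\operatorname{tr}\big(\Sigma_A(I+Q)\big)-M\log|\Sigma_A|-MH&=M\ell\big(\Sigma_A(I+Q)\big)-M\log|I-D|,\\
\operatorname{tr}(C^{-1}Q)+L\log\frac{|C|}{|\Sigma_B|}-LH&=L\ell(C^{-1}Q/L)-L\log|I-Z^\top Z|.
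\end{aligned}
$$

The left-hand sides add up to $G$. ∎

### C.2 Proof of Lemma 3

Put $N=Z^\top VV^\top Z$ and $d_{H+1}=0$. Write $D=\sum_{k=1}^H(d_k-d_{k+1})\Pi_k$, where $\Pi_k$ is the orthogonal projector onto the first $k$ vectors of an ordered eigenbasis of $D$.

The matrix $Z\Pi_kZ^\top$ has rank at most $k$ and satisfies $0\preceq Z\Pi_kZ^\top\preceq ZZ^\top$. Its $h$-th eigenvalue is thus at most $z_h^2$ for $h\le k$, and zero for $h>k$. By Proposition 2,

$$\operatorname{tr}(\Pi_kN)=\operatorname{tr}(VV^\top Z\Pi_kZ^\top)\le\sum_{h\le k}\gamma_h^2z_h^2.\tag{16}$$

Multiplying by $d_k-d_{k+1}\ge0$ and summing over $k$ proves Inequality (5).

Now assume the hypotheses of the equality case, and let $k=\operatorname{rank}D$. Then $z_h=0$ for $h>k$. If $k=0$, both $D$ and $Z$ vanish and the claim is trivial. Otherwise $d_k>d_{k+1}$, so (16) is an equality for this $k$, and

$$\operatorname{tr}(VV^\top ZZ^\top)=\operatorname{tr}N\ge\operatorname{tr}(\Pi_kN)=\sum_{h=1}^H\gamma_h^2z_h^2.$$

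By Proposition 2, $VV^\top$ and $ZZ^\top$ have a common ordered eigenbasis $\{u_i\}$. Hence, for some orthonormal basis $\{v_i\}$ of $\mathbb R^H$,

$$Z=\sum_{i=1}^Hz_iu_iv_i^\top,\qquad N=\sum_{i=1}^H\gamma_i^2z_i^2\,v_iv_i^\top .$$

Equality in (5) is now equality in Proposition 2 for $D$ and $N$. Let $\{\theta_h\}$ be a common ordered eigenbasis of these two matrices.

Each $\theta_h$ is a combination of those $v_i$ with $\gamma_iz_i=\gamma_hz_h$. If this value is positive, then $\gamma_i=\gamma_h$ and $z_i=z_h$, because both sequences are non-increasing. If it is zero, then $z_i=z_h=0$ by hypothesis. In both cases,

$$Z^\top Z\theta_h=z_h^2\theta_h,\qquad VV^\top Z\theta_h=\gamma_h^2Z\theta_h .$$

Thus $Z\theta_h=0$ when $z_h=0$. The vectors $\omega_{b_h}=Z\theta_h/z_h$ with $z_h>0$ are orthonormal left singular vectors for the leading singular values of $V$, and they extend to an SVD. ∎

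### C.3 Proof of Lemma 4

Drop the index $h$. For $t>0$, the strictly convex function $\varphi_t$ has its unique minimizer over $(0,\infty)^2$ where its gradient vanishes, that is, where

$$t^2x^2-(M-L)x=c^{-2},\qquad y=L/t^2.\tag{17}$$

Call this point $(x(t),y(t))$. The sum

$$x(t)+y(t)=\frac{L+M}{2t^2}+\sqrt{\frac{(M-L)^2}{4t^4}+\frac1{c^2t^2}}$$

decreases strictly from $\infty$ to $0$, so it equals $1$ at exactly one $t$. There $x=1-L/t^2>0$, and substitution into Equation (17) gives Equation (9). Since $t^2>L$, that equation forces $t^2>M$. Its two roots in $t^2$ have product $LM\le M^2$, so this $t$ is $\tilde\gamma$.

Now take $t=\max(\gamma,\tilde\gamma)$. The point $(x(t),y(t))$ lies in the triangle, with positive slack exactly when $\gamma>\tilde\gamma$. Write

$$\varphi_\gamma(x,y)=\varphi_t(x,y)+(t^2-\gamma^2)(1-x-y).$$

The first term is uniquely minimized at $(x(t),y(t))$. The second is non-negative on the triangle and zero at that point. This proves Equation (10).

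Finally, we have $t_h^2\ge\gamma_h^2$ and $t_h^2\ge L/(1-x_h)$, with equality in at least one of the two. Hence $t_h^2=\max\{\gamma_h^2,\,L/(1-x_h)\}$. If $h<k$ and $x_h=x_k$, then $t_h\ge t_k$, and Equation (17) gives $c_h\le c_k$. Since $c_h\ge c_k$ by the ordering of the prior, $c_h=c_k$. ∎

## Appendix D. Agreement with the Posterior Formulas of NSBT

This appendix only translates notation. In normalized units and without the index $h$, Theorem 4 of NSBT gives the means and variances

$$\hat a=\pm\sqrt{\hat\gamma\delta}\,\omega_a,\qquad \hat b=\pm\sqrt{\hat\gamma/\delta}\,\omega_b,\qquad \sigma_a^2=\frac{\alpha}{\hat\gamma/\delta+1},\qquad \sigma_b^2=\frac{\beta}{\hat\gamma\delta+c^{-2}}.$$

Here $\delta$, $\alpha$, and $\beta$ are the unique positive roots of

$$
\begin{aligned}
M\delta^2-(M-L)(\gamma-\hat\gamma)\delta&=L/c^2,\\
M\alpha^2+(\hat\eta^2-M+L)\alpha&=\hat\eta^2,\\
L\beta^2+(\hat\eta^2+M-L)\beta&=\hat\eta^2,
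\end{aligned}
$$

where $\hat\eta^2=\eta^2$ if $\gamma>\tilde\gamma$, and $\hat\eta^2=c^{-2}$ otherwise.

By Equation (9), $\hat\eta^2=(t^2-L)(t^2-M)/t^2$ in both cases. Substitution then shows that $\alpha=1-L/t^2=x+w$ and $\beta=1-M/t^2$. If $\hat\gamma>0$, we have $\gamma-\hat\gamma=\gamma x+L/\gamma$, and Equation (17) shows that $\delta=\gamma x$. Hence $\hat\gamma/\delta=w/x$ and $\hat\gamma\delta=\gamma^2xw=t^2xw$. These two identities also hold when $\hat\gamma=0$, since then $w=0$. Using Equation (17) once more, we find

$$\hat\gamma/\delta+1=\alpha/x,\qquad \hat\gamma\delta+c^{-2}=t^2x(w+x)-(M-L)x=t^2x\beta .$$

Therefore $\sigma_a^2=x$ and $\sigma_b^2=1/(t^2x)$. All four quantities agree with Equation (12), with the same sign chosen for $\hat a$ and $\hat b$. ∎
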